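# Separating Projection from Weakening in Fixed-Order OBDD Refutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the two basic proof systems behind BDD-based SAT solving. The system OBDD(∧,∃) conjoins BDDs and quantifies variables, while OBDD(∧,w) may pass from a BDD to any of its consequences. In both, a refutation uses a single variable order, which may be chosen freely. We give formulas of size polynomial in $n$ that have polynomial-size tree-like refutations in OBDD(∧,w) but need size $2^n$ in dag-like OBDD(∧,∃) for every order. The separation comes from showing that OBDD(∧,w) lacks the feasible disjunction property: two formulas without common variables can both be exponentially hard while their conjunction is easy. It follows that OBDD(∧,∃) is not closed under restrictions, not even under propagating one unit clause. Moreover, there are formulas that bucket elimination refutes in polynomial time and that have a restriction for which all OBDD(∧,∃) refutations, and thus all runs of bucket elimination, have exponential size.

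## 1 Introduction

SAT solvers based on ordered binary decision diagrams (BDDs) [4] mostly rely on two operations: conjunction, and existential quantification of a variable, also called *projection*. A typical example is the bucket elimination algorithm of Pan and Vardi [16]. The corresponding proof system OBDD(∧,∃) goes back to Atserias, Kolaitis and Vardi [1]. They also introduced a *weakening* rule, which replaces a BDD by any BDD that it implies. Projection is a special case of weakening, so the resulting system OBDD(∧,w) is at least as strong. As far as we know, it has remained open whether it is strictly stronger. The familiar hard formulas for resolution do not decide this: parity reasoning [1] and the pigeonhole principle [7, 15] can be handled with projection alone.

In this paper, we separate the two systems exponentially. We construct formulas $A_n$ and $B_n$ of size polynomial in $n$ that have no variable in common. Each of them needs OBDD(∧,w) refutations of size $2^n$, whatever the variable order. Nevertheless, $A_n\land B_n$ has a tree-like OBDD(∧,w) refutation of polynomial size. Thus OBDD(∧,w) does not have the feasible disjunction property. Conjunction and projection, on the other hand, can never make two variable-disjoint formulas interact. So $A_n\land B_n$ is exponentially hard for OBDD(∧,∃).

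We then turn to the question that motivated this work. Mengel [15] showed that bucket elimination refutes the pigeonhole formulas in polynomial time for a suitable pair of variable orders, but needs exponential time on a restriction of these formulas when the orders are kept. This leaves room for the hope that the damage done by a restriction can always be repaired by choosing new orders. We show that it cannot. There are formulas which bucket elimination refutes in polynomial time, even with a single order, and which restrict to $A_n\land B_n$. After the restriction, it does not help to change the orders, to schedule the operations differently, to reuse intermediate results, or to quantify variables repeatedly. For the proof system OBDD(∧,∃), such an exponential jump can be caused by fixing a single variable that occurs in a unit clause. None of our lower bounds covers changing the BDD order *during* a refutation.

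Exponential lower bounds for OBDD(∧,w) in all orders are due to Segerlind [19] in the tree-like case and to Krajíček [14] in general. These bounds apply to projection and weakening alike. Other lower bounds for projection limit the number of projected variables [5] or concern restricted classes of algorithms [11, 12]. Separations among the systems with conjunction, weakening and reordering can be found in [6] and, for more general circuits, in [3].

Our construction builds on several earlier ideas. Following Pudlák [17], we attack the disjunction property by pairing a hard formula with the statement that this formula has a short refutation. Garlík [9] carried this out for $k$-DNF resolution. Resolution lower bounds for refutation statements originate with Atserias and Müller [2], and their view as weak pigeonhole principles is from [18]. They were lifted to cutting planes in [10] and to OBDD(∧,w) by Itsykson and Riazanov [13], whose work is closest to our lower bound. Hiding variables behind an indirection in order to handle all orders goes back to [14, 19]. What we need in addition is an encoding that is hard in *every* order on its own and still allows a short refutation of the conjunction in *one* order. Apart from standard facts on BDDs, the only result we use without proof is the lifting theorem of Garg, Göös, Kamath and Sokolov [8].

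## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[m,n]=\{m,\dots,n\}$, and logarithms are binary. A CNF is a set of non-tautological clauses over a given set of variables, not all of which have to occur in it. Its size is the total number of variables, clauses and literal occurrences. To *restrict* a CNF by a partial assignment means to remove the satisfied clauses and the falsified literals. A *term* is a conjunction of literals. For a tuple $u$ of variables and a bit string $\alpha$, we write $u\ne\alpha$ for the clause that is false exactly when $u$ has the value $\alpha$.

**BDDs.** All BDDs are ordered, and the size of a BDD is its number of nodes. A BDD is *complete* if every path reads all variables. Fixing variables does not increase the size of a BDD, and conjunction and projection take polynomial time [4].

Let $\pi$ be an order on a set $X$ and let $f$ be a map from $\{0,1\}^X$ to a finite set. The *$\pi$-width* of $f$ is the maximum, over all prefixes of $\pi$, of the number of different maps obtained from $f$ by fixing the variables in the prefix. We use the following immediate facts.

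- A Boolean function of $\pi$-width $h$ has a complete BDD in order $\pi$ with at most $h$ nodes per level. Conversely, a BDD of size $S$ in order $\pi$ computes a function of $\pi$-width at most $S$.
- Suppose $f$ is computed by an automaton that reads the variables in order $\pi$ and has at most $h$ states at each step. Then $f$ has $\pi$-width at most $h$. In particular, clauses and terms have $\pi$-width at most $2$.
- If the value of $f$ is determined by the values of $f_1,\dots,f_k$, then its $\pi$-width is at most the product of theirs.

**Proof systems.** An *OBDD(∧,w) refutation* of a CNF $F$ is a sequence of BDDs in a common order that ends with the constant $0$. Every line is a clause of $F$, the conjunction of two earlier lines, or a consequence of one earlier line. In an *OBDD(∧,∃) refutation*, the last rule may only be used to pass from $f$ to $\exists x f$. The size of a refutation is the sum of the sizes of its lines. It is *tree-like* if every line is used at most once. Variables that do not occur in $F$ can always be removed from a refutation by fixing them to $0$.

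A proof system has the *(weak) feasible disjunction property* [17, 9] if every refutation of a conjunction of two variable-disjoint CNFs yields an at most polynomially larger refutation of one of them.

Our upper bounds have a special form. A *chain* for $F$ of length $L$ and $\pi$-width $h$ consists of clauses $E_1,\dots,E_L$ of $F$ and Boolean functions $f_0,\dots,f_L$ of $\pi$-width at most $h$ such that
$$f_0=1,\qquad f_L=0,\qquad f_{j-1}\land E_j\models f_j\quad\text{for all } j\in[L].$$
If $F$ has $n$ variables, a chain gives a tree-like OBDD(∧,w) refutation of size $O(Lhn)$.

**Bucket elimination.** This algorithm [16, 15] takes a BDD order and an elimination order. It keeps a bucket for each variable, and every BDD is stored in the bucket of the first variable, in the elimination order, on which it depends. Initially the stored BDDs are the clauses. The buckets are then processed in the elimination order. The BDDs in the bucket of $x$ are conjoined one by one. If the result $D$ is $0$, the algorithm reports unsatisfiability; otherwise it stores $\exists xD$. The algorithm is *single-order* if the two orders coincide. On an unsatisfiable input, the BDDs it constructs form an OBDD(∧,∃) refutation.

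**Search dags.** Let $\varphi$ be an unsatisfiable CNF with variable set $V$. Let $U$ be a set of inputs, each of which encodes an assignment to $V$. A *search dag* for $\varphi$ is a rooted dag of out-degree at most two whose vertices carry subsets of $U$, subject to three conditions:

- The root carries $U$.
- The set of an inner vertex is contained in the union of the sets of its children.
- For every leaf there is a clause of $\varphi$ that is falsified by all assignments encoded in its set.

In a *term dag*, $U=\{0,1\}^V$ and every set is the set of models of a term. In a *rectangle dag with parameter $M$*, we have $U=[M]^V\times(\{0,1\}^M)^V$, the input $((i_z)_z,(\tau_z)_z)$ encodes the assignment $z\mapsto\tau_z(i_z)$, and every set is a product $U_1\times U_2$. We say that Alice holds $(i_z)_z$ and Bob holds $(\tau_z)_z$.

**Theorem 1** (Garg, Göös, Kamath and Sokolov [8]). *There are a positive integer $\delta$ and a constant $\varepsilon>0$ such that the following holds for every unsatisfiable CNF $\varphi$ with a sufficiently large number $N$ of variables. If every term dag for $\varphi$ contains a term with at least $d$ literals, then every rectangle dag for $\varphi$ with parameter $M=N^\delta$ has at least $N^{\varepsilon d}$ vertices.*

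## 3 Formulas That Describe Branching Programs

Let $F$ be an unsatisfiable CNF with variables $x_1,\dots,x_n$, where $n\ge16$, and clauses $C_1,\dots,C_m$. We define a formula $P(F)$ which claims that a narrow branching program finds a falsified clause of $F$ on every input, while remembering everything it has read. We then hide the variables of $P(F)$ behind two levels of indirection.

Let $W$ be the smallest power of two with $W\ge n^3$. Then $W<2n^3<2^n$. Let $K$ be the smallest power of two with $K\ge\max(m,2)$, and put $C_k:=C_1$ for $m<k\le K$. Since $m\le3^n$, we have $\log K=O(n)$.

**Pointers.** Let $R\ge2$ be a power of two. A *pointer with range $R$* consists of variables $q_1,\dots,q_{R-1}$, to which we add the constants $q_0=0$ and $q_R=1$. It *points to* $k\in[R]$ if $q_{k-1}=0$ and $q_k=1$. A pointer may point to several numbers. The *standard setting for $k$* makes $q_j$ true exactly for $j\ge k$, and then the pointer points only to $k$.

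Under any assignment, binary search starting from $q_0$ and $q_R$ finds a number to which the pointer points. We call this number the *value* of the pointer. In round $e\in[\log R]$, the search reads a variable $q_j$ where $j$ is an odd multiple of $R/2^e$. We say that these variables have *depth* $e$.

**The formula $P(F)$.** A *cell* is a pair $v=(i,j)$ with $i\in[0,n]$ and $j\in[W]$, and $i$ is its *level*. A cell $v$ of level $i$ has variables $y_{v,1},\dots,y_{v,i}$, which form its *label*. If $i<n$, it has two pointers $p_{v,0}$ and $p_{v,1}$ with range $W$, and we think of them as pointing to cells of level $i+1$. If $i=n$, it has one pointer $p_v$ with range $K$. The cell $v$ *owns* the following constraints.

1. If $i<n$, then for all $b\in\{0,1\}$ and all cells $u$ of level $i+1$: if $p_{v,b}$ points to $u$, then $y_{u,i+1}=b$ and $y_{u,r}=y_{v,r}$ for all $r\in[i]$.
2. If $i=n$, then for all $k\in[K]$ and all variables $x_r$ in $C_k$: if $p_v$ points to $k$, then $y_{v,r}$ has the value that falsifies the literal of $x_r$ in $C_k$.

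The statement that a pointer does not point to $k$ is the clause $q_{k-1}\lor\bar q_k$, with constants removed. So the constraints translate directly into clauses with at most four literals, and $P(F)$ is the set of these clauses. Every clause contains a pointer variable of its owner.

We partition the variables of $P(F)$ into *groups*. For $i\in[n]$, the group $Y_i$ contains all label variables of level $i$. The group $Q_{i,e}$ contains all pointer variables of level $i$ and depth $e$. Let $N$ be the number of variables of $P(F)$ and $\ell$ the number of groups. Then $N\ge n$ is polynomial in the size of $F$, and
$$\ell=n+n\log W+\log K=O(n\log n).$$
It will be essential that $\ell$ is much smaller than $W$.

**The formula $P^*(F)$.** Let $M=N^\delta$, with $\delta$ from Theorem 1. Put $\mu=\lceil\log 2N\rceil$, and let $\lambda$ be the least positive integer with
$$2^\lambda\ge 4\lambda\ell^2NM .$$
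Both $\mu$ and $\lambda$ are $O(\log N)$. For every group $Z$ we introduce fresh variables forming

- an *address* $\mathrm{ad}_z$ of $\mu$ bits for every $z\in Z$,
- a *word* $\mathrm{wd}_{Z,\alpha}$ of $\lambda$ bits for every $\alpha\in\{0,1\}^\mu$, and
- a *table bit* $\mathrm{tb}_{Z,\beta}$ for every $\beta\in\{0,1\}^\lambda$.

An assignment to these variables is *decoded* as follows. For $z\in Z$, let $\alpha$ be the value of $\mathrm{ad}_z$ and let $\beta$ be the value of $\mathrm{wd}_{Z,\alpha}$. Then $z$ gets the value of $\mathrm{tb}_{Z,\beta}$.

Let $C$ be a clause of $P(F)$. For a variable $z$ of $C$, let $Z(z)$ be its group and let $b_z$ be the value that falsifies its literal. The *copies* of $C$ are all non-tautological clauses of the form
$$\bigvee_{z\text{ in }C}\Big((\mathrm{ad}_z\ne\alpha_z)\lor(\mathrm{wd}_{Z(z),\alpha_z}\ne\beta_z)\lor(\mathrm{tb}_{Z(z),\beta_z}\ne b_z)\Big)$$
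with $\alpha_z\in\{0,1\}^\mu$ and $\beta_z\in\{0,1\}^\lambda$. An assignment falsifies some copy of $C$ if and only if its decoding falsifies $C$. The formula $P^*(F)$ consists of all copies of all clauses of $P(F)$. It has no variable in common with $F$.

**Lemma 2.** *The formulas $P(F)$ and $P^*(F)$ are unsatisfiable, and their size is polynomial in the size of $F$.*

*Proof.* Suppose that $P(F)$ has a model. By the constraints of type 1 and induction on $i$, every string in $\{0,1\}^i$ is the label of a cell of level $i$. For $i=n$ this contradicts $W<2^n$. So $P(F)$ is unsatisfiable, and by decoding so is $P^*(F)$. The size bound holds because each clause has at most $2^{4(\mu+\lambda)}=N^{O(1)}$ copies. ∎

## 4 A Polynomial Upper Bound for the Conjunction

Given assignments to both $F$ and $P^*(F)$, we can run the program described by the second on the first. With the right order, a BDD can follow this run.

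**Theorem 3.** *For every unsatisfiable CNF $F$ with at least $16$ variables, there is an order $\pi$ for which $F\land P^*(F)$ has a chain whose length and $\pi$-width are polynomial in the size of $F$.*

*Proof.* The *block* of a group lists first its addresses, then its words, and then its table bits. The order $\pi$ goes through the levels $i=0,\dots,n$. For level $i$ it contains the block of $Y_i$ (if $i\ge1$), then $x_{i+1}$ (if $i<n$), and then the blocks of $Q_{i,1},Q_{i,2},\dots$.

Consider an assignment to the variables of $F\land P^*(F)$, and evaluate the variables of $P(F)$ by decoding. The *run* is the sequence of cells $v_0,\dots,v_n$ in which $v_0=(0,1)$ and $v_{i+1}$ is given by the value of the pointer $p_{v_i,x_{i+1}}$. We find a falsified clause by asking at most four questions.

1. We ask for the value $k$ of $p_{v_n}$.
2. We ask for the least $r$ such that $C_k$ contains a true literal of $x_r$. If there is none, then $C_k$ is falsified and we stop.
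3. We ask for the least $i\in[r,n]$ with $y_{v_i,r}\ne x_r$. If it exists, the answer is $(i,v_{i-1},v_i,x_i,x_r)$. Otherwise the answer is $v_n$.

At this point, the answers determine a falsified clause $C$ of $P(F)$. There are three cases.

- If $i=r$, then $p_{v_{r-1},x_r}$ points to $v_r$ although $y_{v_r,r}\neq x_r$. This violates a constraint of type 1.
- If $i>r$, then $p_{v_{i-1},x_i}$ points to $v_i$ although $y_{v_{i-1},r}=x_r\ne y_{v_i,r}$. This also violates a constraint of type 1.
- If there is no such $i$, then $p_{v_n}$ points to $k$ although $y_{v_n,r}=x_r$ satisfies the literal of $x_r$ in $C_k$. This violates a constraint of type 2.

The last question determines a falsified copy of $C$.

4. For each of the at most four variables $z$ of $C$, we ask for the values of $\mathrm{ad}_z$ and of the word it addresses.

Once the earlier answers are fixed, each question is a map from assignments to a set of polynomially many answers.

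**Claim 4.** *Each of these maps has polynomial $\pi$-width.*

*Proof.* Suppose an automaton enters the block of a group $Z$ and its state specifies one variable $z\in Z$. Then it can decode $z$ within this block. It stores $\mathrm{ad}_z$, waits for the addressed word, stores it, and waits for the corresponding table bit. This multiplies the number of states by $O(2^{\mu+\lambda})=N^{O(1)}$. Doing so separately for the variables of $C$ and multiplying the widths settles question 4. For question 2 it suffices to read the $x_r$ in order and to store the first hit.

Next, an automaton can follow the run. At level $i$ it knows $v_i$ and reads $x_{i+1}$. It then performs the binary search for $p_{v_i,x_{i+1}}$, which needs exactly one variable from each of $Q_{i,1},Q_{i,2},\dots$, in this order. It only has to store the current cell, the bit $x_{i+1}$ and the search interval. At level $n$ it evaluates $p_{v_n}$ in the same way. This settles question 1.

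For question 3, the automaton also stores the previous cell, the last input bit, and $x_r$. Note that $x_r$ comes before the block of $Y_r$. At each level $i\ge r$, the automaton decodes the single variable $y_{v_i,r}$ of $Y_i$ and compares it with $x_r$. At the first mismatch it keeps the required answer until the end. The number of states is again polynomial. ◁

The questions form a decision tree of depth at most four with polynomial branching. Delete all vertices that no assignment reaches, order the children of each vertex, and number the leaves $1,\dots,L$ from left to right. Then $L$ is polynomial. Let $E_j$ be the clause found at leaf $j$. For $j\in[0,L]$, let $f_j$ be true on the assignments that reach a leaf with number greater than $j$.

Clearly $f_0=1$ and $f_L=0$. An assignment that satisfies $E_j$ does not reach leaf $j$, so $f_{j-1}\land E_j\models f_j$. Finally, for $j\geq 1$ the value of $f_j$ is determined by the at most four questions on the path to leaf $j$: the first answer that leaves the path decides the value, and if there is none, the value is $0$. By Claim 4, all $f_j$ have polynomial $\pi$-width. ∎

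## 5 A Lower Bound for All Orders

We now show that $P^*(F)$ is hard when $F$ is not available, no matter which unsatisfiable formula $F$ we started from.

**Theorem 5.** *There is an $n_0\ge16$ such that for every unsatisfiable CNF $F$ with $n\ge n_0$ variables, every OBDD(∧,w) refutation of $P^*(F)$, in any variable order, has size at least $2^n$.*

*Proof.* We first verify the hypothesis of Theorem 1. Afterwards we turn a refutation of $P^*(F)$ into a rectangle dag for $P(F)$.

**Claim 6.** *Every term dag for $P(F)$ contains a term with at least $W/10$ literals.*

*Proof.* Suppose that all terms have at most $d$ literals, where $d<W/10$. Since $W\ge20$, we have $9d+2\le W$. A term *mentions* a cell if it contains one of its label or pointer variables. An assignment is *good* at a cell if the pointers of the cell have standard settings and all clauses owned by the cell are satisfied.

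We walk down from the root and maintain an assignment that satisfies the current term and is good at all cells mentioned by it. At the root the term is empty, so any assignment will do.

Let $\gamma$ be the term at an inner vertex, and let $J$ be the set of cells mentioned by $\gamma$ or by the term of a child. Then $|J|\le3d$. Call the cells mentioned by $\gamma$ *finished*. We finish the other cells $v\in J$ one at a time.

- If $v$ has level $n$, then its label falsifies some clause $C_k$, because $F$ is unsatisfiable. We give $p_v$ the standard setting for $k$.
- If $v$ has level $i<n$, we choose two different cells $u_0,u_1$ of level $i+1$ that are not in $J$ and to which no finished cell points. At most $3d+6d$ cells are excluded, so this is possible. For $b\in\{0,1\}$, we give $p_{v,b}$ the standard setting for $u_b$, and we give $u_b$ the label of $v$ followed by $b$.

Afterwards the assignment is good at $v$. We changed only the pointers of $v$ and the labels of cells outside $J$ to which no previously finished cell points. Hence $\gamma$ remains satisfied, and the assignment remains good at all finished cells. When all of $J$ is finished, the assignment satisfies the term of some child, and we move there.

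Eventually we reach a leaf. Its term is satisfiable and forces a clause $C$ to be false, so it contains all variables of $C$. In particular, it mentions the owner of $C$. Our assignment is good at this cell and thus satisfies $C$, a contradiction. ◁

Now fix a refutation of $P^*(F)$ of size at most $S$, where $S\ge2$, and let $\pi$ be its order. We look for a few intervals of $\pi$ that contain many table bits and avoid many words.

**Claim 7.** *There is a union $I$ of at most $\ell$ intervals of $\pi$ such that every group has at least $NM$ table bits in $I$ and at least $N$ words with no bit in $I$.*

*Proof.* Let $T=4\lambda\ell^2$. Every group has $2^\lambda\ge TNM$ table bits. So for every group $Z$, we can find $T$ pairwise disjoint intervals of $\pi$ that each contain $NM$ table bits of $Z$. Choose one of them uniformly at random for every group, and let $I$ be the union of the chosen intervals.

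A fixed variable lies in $I$ with probability at most $\ell/T$. A fixed word therefore meets $I$ with probability at most $\lambda\ell/T=1/(4\ell)$. By Markov's inequality, the probability that at least half of the words of a given group meet $I$ is at most $1/(2\ell)$. So with probability at least $1/2$, this happens for no group. Since each group has $2^\mu\ge2N$ words, the claim follows. ◁

Using Claim 7, we reserve for every variable $z$ of $P(F)$, in its group $Z$, a word $\mathrm{wd}_{Z,\alpha_z}$ that avoids $I$ and $M$ table bits $\mathrm{tb}_{Z,\beta_{z,1}},\dots,\mathrm{tb}_{Z,\beta_{z,M}}$ that lie in $I$. We do this so that nothing is reserved twice. An input $((i_z)_z,(\tau_z)_z)$ of Alice and Bob now defines an assignment by
$$\mathrm{ad}_z:=\alpha_z,\qquad \mathrm{wd}_{Z,\alpha_z}:=\beta_{z,i_z},\qquad \mathrm{tb}_{Z,\beta_{z,i}}:=\tau_z(i)\quad\text{for } i\in[M],$$
with all other variables set to $0$. Its decoding is $z\mapsto\tau_z(i_z)$, which is exactly the assignment encoded by the input.

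Bob knows the values of all variables in $I$, and Alice knows the values of all variables outside $I$. Thus $\pi$ splits into at most $2\ell+1$ intervals, each known to one player. The players can evaluate any line $D$ of the refutation by following its path and announcing the node reached after each interval. This is a deterministic protocol $\Pi_D$ with at most
$$c:=(2\ell+1)\lceil\log S\rceil$$
bits of communication. For the last line, which is $0$, we take the protocol without communication.

**Claim 8.** *There is a rectangle dag for $P(F)$ with parameter $M$ and at most $S\cdot2^{3c+1}$ vertices.*

*Proof.* For each line $D$ and each non-empty leaf rectangle $R$ of $\Pi_D$ with output $0$, we create a vertex $(D,R)$ carrying $R$. The last line contributes a single vertex, which carries all inputs and is the root.

If $D$ is a copy of a clause $C$ of $P(F)$, then all inputs in $R$ encode assignments that falsify $C$. We make $(D,R)$ a leaf.

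Otherwise there are earlier lines $D_1,D_2$, possibly equal, with $D_1\land D_2\models D$. At $(D,R)$ we attach the tree of the protocol that runs $\Pi_{D_1}$ and then $\Pi_{D_2}$. Each vertex of this tree carries the rectangle of those inputs in $R$ that reach it, and we omit vertices with empty rectangles. The rectangle at a leaf of this tree lies within one leaf rectangle $R_1$ of $\Pi_{D_1}$ and within one leaf rectangle $R_2$ of $\Pi_{D_2}$. Since $D$ is false on $R$, the output is $0$ on $R_j$ for some $j\in\{1,2\}$. We add an edge from the leaf to $(D_j,R_j)$.

All edges between trees lead to earlier lines, so the vertices reachable from the root form a rectangle dag. There are at most $S\cdot 2^c$ trees, each with fewer than $2^{2c+1}$ vertices. ◁

Theorem 1 together with Claims 6 and 8 gives $S\cdot2^{3c+1}\ge N^{\varepsilon W/10}$. The logarithm of the left-hand side is at most $20\ell\log S$. Using $W\ge n^3$, $N\ge n$ and $\ell=O(n\log n)$, we obtain
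$$\log S\ \ge\ \frac{\varepsilon W\log N}{200\,\ell}\ =\ \Omega(n^2).$$
The implied constant does not depend on $F$, and the theorem follows. ∎

## 6 Projection Does Not Simulate Weakening

We apply the construction twice. For $n\ge n_0$, let $F_n$ be $x_1\land\bar x_1$, regarded as a CNF over $x_1,\dots,x_n$. Define
$$A_n:=P^*(F_n),\qquad B_n:=P^*(A_n).$$

**Theorem 9.** *The formulas $A_n$ and $B_n$ are unsatisfiable, have size $n^{O(1)}$ and share no variables. Every OBDD(∧,w) refutation of $A_n$ or of $B_n$ has size at least $2^n$. Their conjunction has a chain of polynomial length and width, and thus a tree-like OBDD(∧,w) refutation of size $n^{O(1)}$. In particular, OBDD(∧,w) does not have the feasible disjunction property.*

*Proof.* The first statement follows from Lemma 2. Since $A_n$ has at least $n$ variables, Theorem 5 applies to both $F_n$ and $A_n$, which gives the lower bounds. The upper bound is Theorem 3 for $F=A_n$. ∎

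Projection behaves in the opposite way, for a simple reason.

**Lemma 10.** *Let $G_1$ and $G_2$ be CNFs without common variables. If $G_1\land G_2$ has an OBDD(∧,∃) refutation of size $S$, then $G_1$ or $G_2$ has an OBDD(∧,∃) refutation of size at most $S$.*

*Proof.* We may assume that only the last line is $0$. To every line $f$ we assign a pair $(f^1,f^2)$, where $f^i$ depends only on the variables of $G_i$. A clause $C$ gets $(C,1)$ if it is taken from $G_1$, and $(1,C)$ if it is taken from $G_2$. Conjunctions and projections are applied to both components. A quantified variable occurs in at most one component, so by induction $f=f^1\land f^2$ for all lines.

In the last line one of the components is $0$, say the first. In every other line $f^2$ has a model, and fixing the variables of $G_2$ to this model turns $f$ into $f^1$. So $f^1$ has a BDD, in the same order, that is no larger than that of $f$. After removing repetitions and the constant $1$, the functions $f^1$ form a refutation of $G_1$ of size at most $S$. ∎

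**Theorem 11.** *The formulas $A_n\land B_n$ have tree-like OBDD(∧,w) refutations of size $n^{O(1)}$. All their OBDD(∧,∃) refutations, tree-like or not and in any variable order, have size at least $2^n$.*

*Proof.* By Lemma 10, an OBDD(∧,∃) refutation of size less than $2^n$ would give one of $A_n$ or of $B_n$. This is in particular an OBDD(∧,w) refutation, which contradicts Theorem 9. ∎

## 7 Restrictions That Are Hard for All Orders

We next show that weakening can be carried out by projection if the formula contains suitable auxiliary variables. Fixing these variables takes this possibility away.

**Theorem 12.** *For $n\ge n_0$, there is a CNF $H_n$ of size $n^{O(1)}$ with the following properties.*

1. *For a suitable order, single-order bucket elimination refutes $H_n$ in time $n^{O(1)}$.*
2. *Setting some variables of $H_n$ to $0$ gives a formula whose OBDD(∧,∃) refutations all have size at least $2^n$. In particular, on this restriction bucket elimination builds BDDs of total size at least $2^n$ for every pair of orders.*

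*Proof.* Let $G=A_n\land B_n$ and let $X$ be its set of variables. By Theorem 9, $G$ has a chain $E_1,\dots,E_L$, $f_0,\dots,f_L$ of $\pi$-width $h$, where $L$ and $h$ are polynomial. We may assume that every clause of $G$ is among the $E_j$, since missing clauses can be added at the beginning together with the function $1$. Let $D_j$ be a complete BDD for $f_j$. Number the nodes on each of its levels with elements of $[h]$, giving the source the number $1$.

We first describe a machine with states $0,\dots,2^\kappa-1$, where $\kappa=\lceil\log(h+1)\rceil$. It makes $T=L(|X|+1)$ steps. Step $t$ has a clause $e_t$ over $X$ and a transition map $\Delta_t$. On an assignment $a$, the states are
$$\sigma_0(a)=0,\qquad \sigma_t(a)=\Delta_t\big(\sigma_{t-1}(a),e_t(a)\big).$$
The steps are divided into $L$ rounds, and round $j$ works as follows.

- In the first step, $e_t=E_j$. We put $\Delta_t(0,1)=0$, and all other values of $\Delta_t$ are $1$.
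- In the remaining $|X|$ steps, $e_t$ runs through the variables of $X$ in order $\pi$, viewed as unit clauses. State $0$ is left unchanged. The other states follow the edges of $D_j$, where in the last step the $1$-sink is represented by state $0$ and the $0$-sink by state $1$. Unused states go to state $1$.

After round $j$, the state is $0$ if and only if $f_j(a)=1$. This holds for $j=0$. For the induction step, if $f_{j-1}(a)=E_j(a)=1$, then the state stays $0$, and $f_j(a)=1$ by the definition of a chain. Otherwise the machine evaluates $D_j$. In particular, $\sigma_T$ is never $0$. Moreover, a state in round $j$ is determined by $f_{j-1}$, by $E_j$, and by the node reached on one level of $D_j$. So every $\sigma_t$ has $\pi$-width at most $2h^2$.

The formula $H_n$ has the variables $X$ and registers $R_0,\dots,R_T$ of $\kappa$ new variables each, which hold states in binary. It contains the clauses $R_0\ne s$ and $R_T\ne s$ for all states $s\ne0$. For every $t\in[T]$ and all states $s,s'$, it also contains
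$$\begin{aligned}
&(R_{t-1}\ne s)\lor(R_t\ne s')\lor e_t &&\text{if } s'\ne\Delta_t(s,0),\\
&(R_{t-1}\ne s)\lor(R_t\ne s')\lor \bar l &&\text{if } s'\ne\Delta_t(s,1),\text{ for every literal } l \text{ of } e_t .
\end{aligned}$$
The clauses for step $t$ say that $R_t=\Delta_t(R_{t-1},e_t)$. The size of $H_n$ is polynomial.

Set all registers to $0$. Only step clauses with $s=s'=0$ survive. We always have $\Delta_t(0,1)=0$, and $\Delta_t(0,0)\ne0$ holds exactly for the first steps of the rounds. So the restriction is $E_1\land\dots\land E_L=G$, and the second statement follows from Theorem 11.

For the first statement, use the order that lists $R_0,\dots,R_T$ and then continues with $\pi$. For $t<T$, all clauses for step $t+1$ start in the bucket of the first variable of $R_t$. The clauses $R_0\ne s$ and $R_T\ne s$ start in the buckets of the first variables of $R_0$ and $R_T$. All other buckets start empty.

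We claim that for $t\ge1$, the only BDD passed on to the bucket of the first variable of $R_t$ represents $R_t=\sigma_t$. For $t=0$, the clauses $R_0\neq s$ play the role of this BDD. Inductively, for $t<T$ the conjunction of the bucket is
$$(R_t=\sigma_t)\land(R_{t+1}=\sigma_{t+1}).$$
Quantifying a register variable just removes the equation for it. The result depends on all remaining variables of the two registers, so it moves to the next bucket. After $\kappa$ projections we are left with $R_{t+1}=\sigma_{t+1}$, as claimed. In the bucket of the first variable of $R_T$, we obtain $(R_T=\sigma_T)\land(R_T=0)$. This is the constant $0$, and the algorithm stops.

It remains to bound the BDDs, including the partial conjunctions inside a bucket. Each of them depends on at most $2\kappa$ register variables, and these precede $X$ in the order. Once they are fixed, the remaining function is determined by $\sigma_t$ and, if $t<T$, by the clause $e_{t+1}$ and one term over $X$. It therefore has $\pi$-width at most $8h^2$. So all functions in the run have width at most $2^{2\kappa}\cdot8h^2=O(h^4)$. The number of BDD operations is polynomial, and hence so is the runtime. ∎

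If lines may be reused, two auxiliary variables are enough, and only one of them has to be fixed.

**Theorem 13.** *For $n\ge n_0$, there is a CNF $H'_n$ of size $n^{O(1)}$ that contains a unit clause $\bar z$ and has an OBDD(∧,∃) refutation of size $n^{O(1)}$, while every OBDD(∧,∃) refutation of its restriction by $z=0$ has size at least $2^n$.*

*Proof.* Let $G$ and $X$ be as before, and let $z,z'$ be new variables. The formula $H'_n$ has the clauses
$$C\lor z\quad(C\in G),\qquad \bar z\lor z'\lor l\quad(l\text{ a literal over }X),\qquad \bar z'\lor z,\qquad \bar z .$$
Its restriction by $z=0$ is $G\land\bar z'$. The clause $\bar z'$ is satisfiable, so the lower bound follows from Lemma 10 and Theorem 11.

For the upper bound, take an OBDD(∧,w) refutation of $G$ over $X$ of polynomial size $S$, and put $z,z'$ in front of its order. We derive $f\lor z$ for each of its lines $f$. For clauses and conjunctions this is immediate. To handle weakening, observe that for any function $f$ over $X$ and any literal $l$ over $X$,
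$$\exists z\,\big((f\lor z)\land(\bar z\lor z'\lor l)\big)=f\lor l\lor z',\qquad
\exists z'\,\big((f\lor l\lor z')\land(\bar z'\lor z)\big)=f\lor l\lor z .$$
So four inferences lead from $f\lor z$ to $f\lor l\lor z$.

Now let $f\models g$ be a weakening step. If $g=1$, then $g\lor z=\exists z\,\bar z$. Otherwise take a complete BDD for $g$ with at most $S$ nodes per level. For a node $u$, let $g_u$ be true on the assignments whose path avoids $u$. At the source, $g_u=0$. At any other node, $g_u$ is the conjunction of the functions $g_{u'}\lor l$, one for each edge from some node $u'$ to $u$, where $l$ is the literal falsified by taking this edge. Hence we can derive $f\lor g_u\lor z$ for all nodes $u$, level by level. At the $0$-sink we get $f\lor g\lor z=g\lor z$.

Every intermediate line is determined by $f$, by the node reached on one level of the BDD, by the variable of that level, and by $z$ and $z'$. Its width is thus $O(S^2)$, and the number of lines is polynomial. In the end we have derived $0\lor z$, and a conjunction with $\bar z$ completes the refutation. ∎

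## 8 Conclusion

We have shown that, when each refutation uses one variable order, weakening can be exponentially stronger than projection. The reason is that weakening can combine two unrelated hard formulas into an easy one. The same formulas show that neither bucket elimination nor OBDD(∧,∃) is closed under restrictions, even if the orders are chosen anew after restricting.

For solvers, this means that two standard simplifications are not harmless in the worst case. Unit propagation can increase the size of the shortest OBDD(∧,∃) refutation exponentially. Splitting a formula into its connected components can do the same for OBDD(∧,w). Our formulas are artificial and the degrees of the polynomials are large, so these results do not predict the behavior on practical instances.

Several questions remain. First, $A_n\land B_n$ is far from minimally unsatisfiable, and our argument depends on this. Can projection and weakening also be separated on minimally unsatisfiable formulas? In particular, do the pigeonhole formulas on arbitrary bipartite graphs considered in [15] always have polynomial-size OBDD(∧,∃) refutations when they are unsatisfiable?

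Finally, one would like to allow reordering. Theorem 3 is unaffected by this, and the proof of Lemma 10 goes through for a rule that changes the order of a line. So the separation would extend to that setting if the formulas $P^*(F)$ could be shown to remain hard there. Our proof of Theorem 5 does not give this, because the choice of the intervals in Claim 7 depends on the order.
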